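# Non-Free Subgroups of Random Groups: The Least Rank at Almost Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a random group in Gromov's density model, with $k\ge2$ generators, relators of length $\ell$ and density $0<d<\frac12$. We study the least rank of a non-free subgroup of infinite index in $G$. We show that for almost every $d$ it is, asymptotically almost surely, of order $\log\ell/\log\log\ell$.

The lower bound, proved for almost every $d$, says that each subgroup of rank at most $c\log\ell/\log\log\ell$ is free and quasiconvex or has index at most two. No assumption is made on the lengths of its generators. The upper bound holds for every $d\in(0,\frac12)$ and is attained by a quasiconvex one-relator subgroup. Both bounds come from counting words in core graphs. The order of magnitude reflects how well $(2k-1)^{1-d}$ can be approximated by growth rates of subgroups of the free group.

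## 1 Introduction

### Subgroups of random groups

Fix $k\ge2$ and $0<d<\frac12$. Let $\mathbf F_k$ be the free group on a basis $X$, and put $q=2k-1$. Choose $\lfloor q^{d\ell}\rfloor$ cyclically reduced words $r_1,r_2,\dots$ of length $\ell$, independently and uniformly. The group
$$G=\langle X\mid r_1,r_2,\dots\rangle$$
is a *random group at density $d$*. It is torsion-free and hyperbolic *asymptotically almost surely* (a.a.s.), that is, with probability tending to $1$ as $\ell\to\infty$ [Gro93, Oll04].

Gromov asked about the existence of non-free subgroups in random groups [Gro03, §1.9]. For a bounded number of relators, Arzhantseva and Ol'shanskii showed that subgroups of rank less than $k$ are free [AO96]. Arzhantseva extended this to infinite-index subgroups of any fixed rank [Arz97]. Such results persist at sufficiently small densities [KS08]. For instance, subgroups of rank less than $k$ are free when $d<1/(120k^2\log 2k)$ [Tsa22]. At general densities, Tsai proved freeness for subgroups given by a graph of rank $m$ with at most a small multiple of $\ell$ edges, provided $2m-1<q^{1-d}$ [Tsa23]. In the other direction, Calegari and Walker found surface subgroups of genus $O(\ell)$ at every density below $\frac12$ [CW15].

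We locate the rank at which non-free subgroups first appear. Write
$$m_\ell=\frac{\log\ell}{\log\log\ell}.$$

**Theorem 1.1.** *Fix $k\ge2$. For Lebesgue-almost every $d\in(0,\frac12)$, a.a.s. every subgroup of $G$ generated by at most $10^{-5}m_\ell$ elements is free and quasiconvex, or has index at most $2$.*

**Theorem 1.2.** *For every $k\ge 2$ and every $d\in(0,\frac12)$ there is a constant $C$ such that a.a.s. $G$ contains a quasiconvex one-relator subgroup that is not free, has infinite index, and has rank at most $Cm_\ell$.*

| | Density | Conclusion |
|---|---|---|
| [KS08, Tsa22] | small | rank $<k$: free |
| [Tsa23] | $d<\frac12$ | short generators, $2m-1<q^{1-d}$: free |
| **Theorem 1.1** | almost every $d<\frac12$ | rank $\le10^{-5}m_\ell$: free or of index $\le2$ |
| [CW15] | $d<\frac12$ | non-free, infinite index, rank $O(\ell)$ |
| **Theorem 1.2** | $0<d<\frac12$ | non-free, infinite index, rank $O(m_\ell)$ |

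### Counting words and approximating growth rates

The *primitivity rank* $\pi(w)$ of $w\in\mathbf F_k$ is the least rank of a subgroup containing $w$ as a non-primitive element. By a theorem of Louder and Wilton, it is also the least rank of a non-free subgroup of $\mathbf F_k/\langle\langle w\rangle\rangle$ [LW22]. In his work on the expansion of random graphs, Puder showed that for $1\le m\le k$ the words with $\pi(w)=m$ have exponential growth rate $\max\{\sqrt q,\,2m-1\}$ [Pud15, Theorem 8.2]. The first term comes from large core graphs in which each edge is traced twice. The second comes from small core graphs with many reduced paths.

A set of words of length $\ell$ begins to meet the relators of $G$ when its size reaches $\theta^\ell$, where
$$\theta=q^{1-d}\in(\sqrt q,\,q).$$
Since $\theta>\sqrt q$, Puder's count suggests that small core graphs are the ones that matter. A small graph whose growth rate is clearly above $\theta$ catches so many relators that it generates a subgroup of index at most two. One whose growth rate is clearly below $\theta$ catches none. Our non-free subgroups come from graphs just below $\theta$, and the number $m_\ell$ comes from the following fact.

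**Theorem 1.3.** *For almost every $\theta\in(\sqrt q,q)$, the distance from $\theta$ to the set of growth rates of subgroups of $\mathbf F_k$ of rank at most $m$ is $m^{-\Theta(m)}$.*

This is a quantitative form, in the range $(\sqrt q,q)$, of the theorem of Louvaris, Wise and Yehuda that these growth rates are dense in $[1,q]$ [LWY].

## 2 Overview of the Proof

**Step I: Growth rates.** For almost every $\theta$, no graph of rank $m$ has growth rate within $m^{-20m}$ of $\theta$. For every $\theta$, some graph of rank $O(m_\ell)$ has growth rate $\theta-\ell^{-1+o(1)}$. Both facts are proved in Section 4.

**Step II: Counting many relators at once.** Section 5 extends the count of [Pud15, Proposition 4.3] from one word in a graph to $\ell^{0.01}$ relators in a complex. If all short cycles of the complex lie in one slowly growing graph, then every set of faces has many edges that are traced only once. Hence the complex collapses to a graph. Repeated relators are handled by ordering them by multiplicity, as in [Oll04].

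**Step III: Folding.** Start with a graph representing a subgroup $H$, add faces, and fold one pair of edges at a time. Control of short cycles gives collapsibility after the next fold, and collapsibility restores the control of short cycles (Section 6.1).

**Step IV: Convexity.** We minimize a weight on these complexes, in the spirit of the perimeter method of McCammond and Wise [MW05]. The minimizer is quasiconvex in $G$. The remaining long generators are treated by a shortening argument of the kind used in [AO96, KW04]. This proves Theorem 1.1.

**Step V: Catching one relator.** We add $O(m_\ell)$ loops of logarithmic length to the graph from Step I. There are so many ways to label them that one of the resulting graphs contains a relator. Section 7 shows that the corresponding one-relator group embeds in $G$.

Throughout, $\ell$ is large. Implied constants depend only on $k$ and $d$.

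## 3 Preliminaries: Graphs, Diagrams and Growth

### 3.1 Graphs and complexes

Graphs are finite and may have loops and multiple edges. We write $e(\Delta)$ for the number of edges and $b_1(\Delta)$ for the first Betti number. A path is *reduced* if it does not backtrack. An *arc* is a path whose interior vertices have degree $2$.

A graph is *labelled* if its edges are oriented and labelled by $X$. It is *folded* if no two edges leaving a vertex read the same letter [Sta83]. By Petersen's $2$-factor theorem, every graph with degrees at most $2k$ has a folded labelling.

A *complex* $Y$ is a labelled graph $Y^1$ together with faces. A face of *type* $i$ is attached along a closed path reading $r_i$. We write $|Y|$ for the number of faces. If $Y$ is connected, the labels define a homomorphism $\pi_1Y\to G$.

A *position* is a pair $(i,j)$ with $j\in\mathbb Z/\ell$. A face of type $i$ has one *side* for each position $(i,j)$, and this side lies on an edge of $Y$. A complex is *reduced* if no edge carries two sides with the same position. Van Kampen diagrams are allowed to be singular. A diagram of minimal area is reduced.

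### 3.2 Hyperbolicity

Let $\mathcal X$ be the Cayley graph of $G$.

**Theorem 3.1** ([Gro93, §9.B], [Oll05, §I.2–3], [Oll07, Theorem 2, Corollary 4]). *A.a.s. $G$ is torsion-free, its presentation complex is aspherical, every reduced diagram satisfies $|\partial D|\ge\frac{1-2d}2\ell|D|$, and $\mathcal X$ is $\delta$-hyperbolic with $\delta=O(\ell)$.*

We take $\delta$ to be a constant multiple of $\ell$ that works both for slim triangles and for the Gromov product inequality.

**Lemma 3.2.**

1. *There is an absolute constant $C_0$ with the following property. Suppose $a\ge\delta$, and $x_0,\dots,x_n\in\mathcal X$ satisfy $(x_{i-1}|x_{i+1})_{x_i}\le a$ and $\operatorname{dist}(x_i,x_{i+1})\ge C_0a$. Then $\operatorname{dist}(x_0,x_n)\ge\frac12\sum\operatorname{dist}(x_i,x_{i+1})$, and $[x_0,x_n]$ lies within $C_0a$ of $\bigcup[x_i,x_{i+1}]$.*
2. *Let $\log^2\ell\le\kappa\le2\ell$. Let $p$ be an edge path in $\mathcal X$ in which every subpath of length $n\le\kappa^3\ell$ has endpoints at least $n/\kappa$ apart. Then the endpoints of $p$ are at least $|p|/2\kappa$ apart, and a geodesic between them lies within $2\kappa^3\ell$ of $p$.*

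*Proof.* Part (1) is the standard broken geodesic lemma. For (2), consider a subpath of length at most $\kappa^3\ell$. A geodesic with the same endpoints lies within $O(\ell\log\ell)$ of it [BH99, III.H.1.6]. As in the proof of [BH99, III.H.1.7], the subpath then lies within $O(\kappa\ell\log\ell)$ of the geodesic. If $|p|>\kappa^3\ell$, cut $p$ into pieces with lengths between $\kappa^3\ell/4$ and $\kappa^3\ell/2$. Consecutive cut points are at least $\kappa^2\ell/4$ apart, so (1) applies. ∎

### 3.3 Growth and Green's function

Let $\Delta$ be a graph with degrees at most $2k$. Let $\rho(\Delta)$ be the exponential growth rate of its reduced paths. By submultiplicativity, there are at least $\rho(\Delta)^n$ reduced paths of length $n$. If $\Delta$ is the core graph of a subgroup of $\mathbf F_k$, then $\rho(\Delta)$ is the growth rate of that subgroup.

Put $\Gamma_{uv}(z)=\sum_pz^{|p|}$, where $p$ runs over the reduced paths from $u$ to $v$, including the trivial path if $u=v$. Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices. The identity behind the cogrowth formula (see [Bas92]) reads
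$$\Gamma(z)^{-1}=\mathsf N(z):=\frac{I-z\mathsf A+z^2(\mathsf D-I)}{1-z^2}.$$
Fix constants $\sqrt q<\theta_0<\theta_1<\theta$.

**Lemma 3.3.** *Let $\theta_0<\lambda\le q$ and $\rho=\rho(\Delta)$. Then $\rho<\lambda$ if and only if $\mathsf N(1/\lambda)$ is positive definite. In that case*
$$\|\Gamma(1/\lambda)\|=O\Big(\frac1{\lambda-\max\{\rho,\theta_0\}}\Big),$$
*and the two sides have the same order if $\rho\ge\theta_0$. Moreover, $\Delta$ has at most $|V(\Delta)|^2\|\Gamma(1/\lambda)\|\lambda^n$ reduced paths of length $n$.*

*Proof.* Let $h(\lambda)$ be the least eigenvalue of $\lambda I-\mathsf A+(\mathsf D-I)/\lambda$, a positive multiple of $\mathsf N(1/\lambda)$. For $\lambda\ge\theta_0$ the derivative of this matrix lies between $(1-q/\theta_0^2)I$ and $2I$. So $h$ is increasing and bi-Lipschitz there.

For $\lambda>\rho$ the series converges, so the matrix is invertible. By continuity from $\lambda=\infty$, we get $h(\lambda)>0$. If $\rho\ge\theta_0$, the series diverges at $\lambda=\rho$, so $h(\rho)=0$. The claims follow. ∎

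Suppose a graph $\Pi$ with $\rho(\Pi)<1/z$ is glued to $\Delta$ at a single vertex $x$. Write $\Gamma^\Pi_{xx}=1+b$, and call $s=b/(1+b)$ the *weight* of $\Pi$. Eliminating the other vertices of $\Pi$ by a Schur complement subtracts $s$ from the entry $\mathsf N_{xx}$ of $\Delta$. Hence, if $\rho(\Delta)<1/z$, the union has growth rate below $1/z$ exactly when $s\Gamma_{xx}<1$. Its Green's function on $\Delta$ is then
$$\Gamma_{uv}+\frac{s\,\Gamma_{ux}\Gamma_{xv}}{1-s\Gamma_{xx}}.\tag{3.1}$$

## 4 Growth Rates of Subgroups of a Given Rank

### 4.1 A gap around almost every $\theta$

**Lemma 4.1.** *For almost every $\theta\in(\sqrt q,q)$ the following holds for all large $m$. If $\Delta$ has degrees at most $2k$ and $b_1(\Delta)\le m$, then either $\rho(\Delta)\le\theta-m^{-20m}$, or $\Delta$ has a connected subgraph with at most $3m^3$ edges and growth rate at least $\theta+m^{-20m}$.*

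*Proof.* We may assume that $\Delta$ is connected, has no leaves and is not a cycle. It then has at most $2m$ branch vertices and $3m$ maximal arcs. Let $\Delta'$ be obtained by deleting the interiors of the arcs longer than $m^2$. There are at most $m^{13m}$ possible values of $\rho(\Delta')$. Put $\eta=m^{-20m}$. By the Borel–Cantelli lemma, for almost every $\theta$ and all large $m$, none of these values is within $2\eta$ of $\theta$.

If $\rho(\Delta')>\theta$, take a component of $\Delta'$. Otherwise put $z=1/(\theta-\eta)$. By Lemma 3.3 the entries of $\Gamma^{\Delta'}(z)$ are $O(1/\eta)$. The sum of $z^{|a|}$ over the oriented deleted arcs $a$ is at most $6mz^{m^2}=o(\eta)$. Sorting paths by the number of deleted arcs they cross shows that $\Gamma^\Delta(z)$ converges. ∎

### 4.2 Graphs above the threshold

**Lemma 4.2.** *A.a.s., for every connected folded graph $\Delta$ with $e(\Delta)\le\log^4\ell$ and $\rho(\Delta)\ge\theta+\ell^{-1/2}$, the image $H$ of $\pi_1\Delta$ has index at most $2$ in $G$.*

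*Proof.* Take the reduced paths of length $\ell-2e(\Delta)-4$, join their ends to the basepoint by fixed shortest paths, and reduce. By the pigeonhole principle we obtain at least $\theta^\ell\exp(\ell^{0.4})$ reduced words $w\in\pi_1\Delta$ with the same first letter $a$, the same last letter $b$ and the same length $\ell-n$. Here $4\le n\le4e(\Delta)+4$.

Call a reduced word $u$ of length $n$ *admissible* if it does not start with $b^{-1}$ or end with $a^{-1}$. The probability that none of the words $wu$ is a relator is at most $\exp(-\frac14\exp(\ell^{0.4}))$. A union bound over $\Delta$ and $u$ shows that a.a.s. all admissible words lie in $H$.

Two prefixes of admissible words, both of length $1$ or both of length $2$, have a common admissible continuation. They therefore define the same right coset of $H$. So all letters $x\ne b^{-1}$ give one coset $H'=Hx$, and all letters $y$ give one coset $H'y$. Taking $y=x^{-1}$ shows that the latter coset is $H$. Thus $\{H,H'\}$ is invariant under $G$. ∎

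### 4.3 Approaching the threshold from below

**Proposition 4.3.** *For every $\theta\in(\sqrt q,q)$ and all large $\ell$ there is a connected graph $\Delta_0$, with degrees at most $2k$, such that:*

1. *it has rank $O(m_\ell)$, diameter $O(\log\ell)$ and $O(\log^2\ell)$ edges, one of which is a loop;*
2. *the number $\varepsilon=\theta-\rho(\Delta_0)$ satisfies $\log^{1.2}\ell\le\varepsilon\ell\le\log^{1.5}\ell$;*
3. *some vertex $o$ of degree less than $2k$ has $\Gamma_{oo}(1/\theta)\asymp1/\varepsilon$.*

In this subsection $z=1/\theta$. A *lollipop* is a path of length $t\ge1$, its stem, with a loop at the far end. Its weight is $s_t=b_t/(1+b_t)$, where $b_t=2z^{2t+1}/(1-z)$.

**Claim 4.4.** *There are connected graphs $A$ with degrees at most $2k$, with $\rho(A)<\theta$, and with a leaf $o$ at which $\Gamma^A_{oo}$ is arbitrarily large.*

The idea of subdividing a graph of large girth is taken from Timár's proof [Tim] of the density theorem of [LWY].

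*Proof.* Delete one edge from a large connected $2k$-regular graph, and call the result $\Theta$. Testing $\mathsf N$ on the constant vector shows that $\rho(\Theta)\ge\theta$. Take a connected finite cover of $\Theta$ of girth at least $n$, and subdivide its edges one at a time.

A reduced path crosses a given edge at most once in any $n$ steps. So each subdivision changes the growth rate from $\rho$ to at least $\rho^{n/(n+1)}$. When every edge has been subdivided once, the growth rate is at most $\sqrt q$. Hence some intermediate graph $\Theta'$ satisfies $\theta^{n/(n+1)}\le\rho(\Theta')<\theta$.

Attach a lollipop with stem $t$ at every vertex of $\Theta'$ of degree less than $2k$. A reduced path of length $j$ in $\Theta'$ passes through at least $j/2-1$ vertices of degree at least $3$. At each of them we may insert a detour that leaves by a third edge, goes around a lollipop and returns. Its length is bounded by a number $n_0$ depending only on $\Theta$ and $t$. Different paths, or different sets of detours, give different reduced paths, as one sees in the universal cover of $\Theta'$.

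The path series of the new graph is therefore at least $\sum_j(z\rho(\Theta'))^j(1+z^{n_0})^{j/2-1}$, which diverges for large $n$. Now attach the lollipops one at a time, and stop just before the growth rate reaches $\theta$. By (3.1), some vertex $x$ of degree less than $2k$ has $\Gamma_{xx}\ge1/s_t$. Attach a pendant edge $xo$. Then $\Gamma_{oo}=1+z^2(\Gamma_{xx}-1)$, and $t$ was arbitrary. ∎

*Proof of Proposition 4.3.* Fix $A$ as in the claim, with $\xi=1/(\Gamma^A_{oo}-1)$ a sufficiently small constant. The weight of $A$ is $1/(1+\xi)$. We take $\Delta_0=A\cup_oB$, where $B$ is a tree rooted at $o$ with at most one lollipop at each vertex.

All stems will have length at least a constant $t_0$, independent of $A$. By Lemma 3.3, the matrix $\mathsf N(1/\theta_1)$ of a tree is bounded below. So for large $t_0$ we have $\rho(B)<\theta_1$, and hence $\|\Gamma^B(z)\|=O(1)$. Define the *remainder*
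$$R=1+\xi-\Gamma^B_{oo}.$$
If $R>0$, then (3.1) gives $\rho(\Delta_0)<\theta$. Applied on each of $A$ and $B$, it also gives $\|\Gamma^{\Delta_0}\|\asymp\Gamma^{\Delta_0}_{oo}\asymp1/R$. For small $R$, Lemma 3.3 then gives $\varepsilon\asymp R$. It remains to choose $B$ with a suitable remainder.

For a tree vertex $x$ put $a_x=\Gamma^B_{ox}$, so that $z^{\operatorname{depth}(x)}\le a_x=O(1)$. By (3.1), attaching a lollipop at $x$ lowers $R$ by
$$a_x^2\,b_t\,(1+O(b_t)).\tag{4.1}$$

*The initial graph.* Let $\mu=\log^{1/5}\ell$, and let $n$ be an integer of size $C\mu$, where $C$ is a large constant. The tree has two branches at $o$.

- The first is a binary tree with leaves $v_j$, $j\le\log\ell$, where $v_j$ has depth $O(1+\log j)$.
- The second is a path $x_1,\dots,x_n$. Each $x_i$ carries a lollipop of weight $\asymp1/\mu$ and a path $y_{i,1},y_{i,2},\dots$ of length $\lceil\log\ell\rceil$.

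All degrees are at most $4$, and $o$ has degree $3$ in $\Delta_0$. Initially $R=\xi-O(1/\mu)$.

*First phase.* At step $j$, attach at $v_j$ the lollipop with the shortest stem $t\ge t_0$ that lowers $R$ by at most $R/2$. Consecutive values of (4.1) have bounded ratio. So $R$ is multiplied by a number in $[\frac12,1-c]$, for a constant $c>0$, provided that the stem $t_0$ would lower it by more than $R/2$. This proviso holds by induction, because
$$a_{v_j}^2b_{t_0}\ge(2j)^{-O(1)}\ge\xi(1-c)^{j-1}\ge R$$
when $\xi$ is small enough. We stop as soon as $R\le z^{4n}$. This takes $O(n)$ steps.

*Second phase.* At step $j$ we attach a lollipop at some $y_{i,j}$, so that $R$ is multiplied by a number in $[1/\mu,\,O(1/\mu)]$. Suppose this has been done at the earlier steps. Then $R\le z^{4n}\mu^{-(j-1)/2}$, while $a_{y_{i,j}}\ge z^{n+j}$. So any integer $t$ with $a_{y_{i,j}}^2b_t\le R$ satisfies
$$b_t\le z^n2^{-j}.\tag{4.2}$$
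In particular $t\ge t_0$.

Let $y$ be a tree vertex with parent $y^-$, and let $s(y)$ be the weight of the part of $B$ rooted at $y$. The $y$-th row of $\mathsf N\Gamma=I$ gives
$$\frac{a_y}{a_{y^-}}=\frac z{1-(1-z^2)s(y)}.$$
The weight $s(y)$ is at most a constant times the largest weight of a lollipop in that part. Thus $s(x_i)\asymp1/\mu$, and (4.2) gives $s(y_{i,j'})=O(z^n2^{-j'})$. Consequently
$$\log\frac{a_{x_{i+1}}}{z\,a_{x_i}}\asymp\frac1\mu,\qquad a_{y_{i,j}}=z^ja_{x_i}(1+O(z^n)).$$
If $C$ is large, the numbers $\log(a_{y_{i,j}}^2b_t)$, with $i\le n$ and $t\in\mathbb Z$, are therefore $O(1/\mu)$-dense in $\mathbb R$. Since $z^n=o(1/\mu)$, formulas (4.1) and (4.2) provide the required lollipop.

We stop as soon as $R\ell\le\log^{1.45}\ell$. Then $R\ell\ge\log^{1.25}\ell$, and we have made $O(\log\ell/\log\mu)=O(m_\ell)$ steps. Every lollipop used has $b_t\ge1/\ell$, so its stem has length $O(\log\ell)$. ∎

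*Proof of Theorem 1.3.* The lower bound is Lemma 4.1. For the upper bound, apply Proposition 4.3 with $\ell=\lfloor m^{cm}\rfloor$ for a small constant $c$, and give $\Delta_0$ a folded labelling. ∎

## 5 Counting Relators in a Complex

In Sections 5 and 6 we use the parameters
$$\gamma=\ell^{-0.001},\qquad K=\gamma^{-10},\qquad L=\lfloor\ell^{0.2}\rfloor,\qquad\beta=1-d-4\gamma>\tfrac12 .$$
All complexes in these two sections, other than diagrams, have at most $K$ faces and satisfy $b_1(Y^1)\le2K$.

Call a folded graph $T$ *slow* if it has no tree components, $e(T)\le\ell^{1/2}$, and $\rho(T)\le\theta-\gamma^{1/2}$. It may be empty or disconnected. By Lemma 3.3, it has at most $\ell^2q^{\beta n}$ reduced paths of length $n$.

Given $T$, a position is *thin* if it lies in a cyclic subword of length $L$ that can be read in $T$. Otherwise it is *thick*. Sides are thin or thick according to their positions. We write $\operatorname{thin}(\cdot)$ for the number of thin positions of a set of relators, or the number of thin sides of a complex.

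A *band* is a bijection between two intervals of positions that is either a translation matching equal letters or a reflection matching inverse letters. A system of bands generates an equivalence relation on positions. For a set $I$ of relators, let $\operatorname{cl}(I)$ be the number of classes that contain a thick position of $I$.

**Proposition 5.1.** *A.a.s., for every slow $T$, every system of at most $\ell^{0.7}$ bands on at most $K$ relators, and every set $I$ of these relators,*
$$\operatorname{cl}(I)+\beta\operatorname{thin}(I)\ge\big((1-d)\ell-\ell^{0.85}\big)|I|.$$

*Proof.* We count the $n$-tuples of words that could play the role of $I$ in a counterexample. There are $\exp O(\ell^{0.7}\log\ell)$ choices for $T$ and for an abstract system of bands on $K$ circles.

The thin positions of a word form a disjoint union of $O(\ell/L)$ intervals that can be read in $T$. So there are at most $q^{\beta\operatorname{thin}(I)}\exp O(n\ell^{0.8}\log\ell)$ choices for these intervals and their letters.

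Now scan the thick positions in order. The first one in each class allows at most $q$ letters, or $2k$ at the start of a word. The others are determined.

In total there are at most $q^{n((1-d)\ell-\ell^{0.85}/2)}$ such tuples. There are at least $q^\ell$ cyclically reduced words of length $\ell$. So the expected number of these tuples among the relators is at most $q^{-n\ell^{0.85}/2}$. Sum over $n\ge1$. ∎

From now on assume the conclusion of Proposition 5.1, and fix a slow graph $T$.

Call an edge *mixed* if it carries both a thick and a thin side. The union of the face boundaries of a complex consists of $O(K)$ arcs. At distance at least $L$ from the ends of an arc, all sides on an edge see the same letters within distance $L$. Hence
$$\text{a complex has at most }O(KL)\le\ell^{0.3}\text{ mixed edges.}\tag{5.1}$$

A complex $Y$ defines an equivalence relation on positions, generated by having sides on a common edge. Let $\operatorname{cl}_Y$ be the corresponding count of classes. We say that $Y$ is *$a$-good* if every set $I$ of types occurring in $Y$ satisfies
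$$\operatorname{cl}_Y(I)+\beta\operatorname{thin}(I)\ge(\beta+a)\ell|I|.$$
This property passes to subcomplexes. We say that $Y$ is *sparse* if it contains $T$ and the graph $Y^1/T$, in which all of $T$ is contracted to one vertex, has girth greater than $\ell^{0.4}$.

**Lemma 5.2.** *A sparse complex is $3\gamma$-good.*

*Proof.* The image of the face boundaries in $Y^1/T$ consists of $O(K)$ arcs, which we cut at the vertex $T$. A maximal subpath of a face boundary that avoids the edges of $T$ is longer than $\ell^{0.4}$, and it repeats no edge within $\ell^{0.4}$ steps. So the arcs are traversed $O(K^2\ell^{0.6})\le\ell^{0.7}$ times in total. Also, the face boundaries have $O(K\ell^{0.6})$ runs inside $T$. Runs of length at least $L$ are thin, so only $O(\ell^{0.81})$ thick sides lie in $T$.

Join each traversal of an arc by a band to one fixed traversal of that arc. Consider a class of this band system that contains a thick position. It is a full class of $Y$ unless one of its positions has a side in $T$. In that case either this side is thick, or the class contains the positions on a mixed edge outside $T$. Thus $\operatorname{cl}_Y(I)\ge\operatorname{cl}(I)-\ell^{0.82}$, and Proposition 5.1 applies. ∎

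Call an edge of a complex $P$ *counted* if it carries a thick side of $P$ or no side of $P$ at all. Define
$$\Phi(P)=\#\{\text{counted edges}\}+\beta\operatorname{thin}(P)-(\beta+\gamma)\ell|P|.$$
An edge is *free* for a set $S$ of faces if it carries exactly one side of $S$.

**Lemma 5.3.** *Let $Y$ be reduced and $2\gamma$-good.*

1. *Every subcomplex $P$ satisfies $\Phi(P)\ge\gamma\ell|P|$.*
2. *$Y$ collapses onto a graph containing any given subgraph with fewer than $\gamma\ell$ edges.*
3. *If $P$ is reduced and maps onto $Y$, preserving labels and positions, then $\Phi(Y)\le\Phi(P)$.*

*Proof.* (1) Let $I_j$ be the set of types that occur at least $j$ times in $P$. A class containing a thick position of a type that occurs $n$ times occupies at least $n$ counted edges, because $P$ is reduced. Different classes occupy different edges. Hence
$$\#\{\text{counted edges}\}+\beta\operatorname{thin}(P)\ge\sum_j\big(\operatorname{cl}_Y(I_j)+\beta\operatorname{thin}(I_j)\big)\ge(\beta+2\gamma)\ell|P|.$$

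(2) Let $P$ be the union of a nonempty set $S$ of closed faces. A counted edge that is neither free nor mixed carries at least two thick sides. Since $\beta>\frac12$, the left side above is at most $\#\{\text{free edges}\}+\ell^{0.3}+\beta\ell|S|$. So $S$ has at least $\gamma\ell$ free edges. Collapse a face through one that is outside the given subgraph, and repeat.

(3) Let $n_f$ be the number of preimages of a face $f$. Put $Y_1=Y$, and for $j\ge2$ let $Y_j$ be the union of the closed faces with $n_f\ge j$. Since $P$ is reduced, an edge counted in $n$ of the $Y_j$ has at least $n$ counted preimages. Thus $\Phi(P)\ge\sum_j\Phi(Y_j)\ge\Phi(Y)$, using (1). ∎

A subcomplex $P\subseteq Z$ is *tight* if $\Phi(P')\ge\Phi(P)$ whenever $P\subseteq P'\subseteq Z$.

**Lemma 5.4.** *Let $P$ be tight in a reduced complex $Z$.*

1. *Every set $S$ of faces outside $P$ has at least $\gamma\ell|S|/2$ free edges outside $P$.*
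2. *Let $D\to Z$ be a reduced diagram with boundary $pw$, where $p$ is a path in $P$. Then at most $|w|/(\gamma\ell)$ faces of $D$ map outside $P$. In particular, each component of $P$ is $\pi_1$-injective in $Z$.*

*Proof.* (1) When $S$ is added to $P$, a newly counted edge is mixed, or is free and outside $P$, or carries two thick sides of $S$. So for nonempty $S$,
$$0\le\Phi(P\cup S)-\Phi(P)\le\#\{\text{free edges outside }P\}+\ell^{0.3}-\gamma\ell|S|.$$

(2) For a face $f$ outside $P$, let $n_f$ be its number of preimages in $D$, and let $n=\sum n_f$. Let $P_j$ be the union of $P$ and the faces with $n_f\ge j$. An edge $e$ not counted in $P$ is counted in exactly $n_e$ of the $P_j$, where $n_e$ is the largest $n_f$ among the faces with a thick side on $e$. The mixed edges contribute at most $\ell^{0.3}n$ to $\sum n_e$.

If $e$ is not mixed and $n_e>0$, then $e$ lies outside $P$ and all its sides are thick. As $D$ is reduced, at least $n_e$ edges on faces of $D$ map to $e$. Each of these either carries two sides, or carries one and lies on $w$. Summing over $e$, and using $\beta>\frac12$,
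$$0\le\sum_j\big(\Phi(P_j)-\Phi(P)\big)\le\beta\ell n+\tfrac12|w|+\ell^{0.3}n-(\beta+\gamma)\ell n\le\tfrac12|w|-\tfrac12\gamma\ell n .$$
For the last assertion take $w$ empty. ∎

## 6 Completing the Proof of Theorem 1.1

Let $\theta$ be as in Lemma 4.1. Assume the conclusions of Theorem 3.1, Lemma 4.2 and Proposition 5.1. The rest of the proof is deterministic.

Let $H\le G$ have index greater than $2$ and rank $m\le M=\lfloor10^{-5}m_\ell\rfloor$. Note that $M^M\le\ell^{10^{-5}}$. Cyclic subgroups of a torsion-free hyperbolic group are free and quasiconvex, so assume $m\ge2$.

### 6.1 Carriers and folds

A *carrier* is a connected complex whose fundamental group is generated by $m$ elements and maps onto a conjugate of $H$. If a carrier collapses to a graph, its fundamental group is free of rank exactly $m$, and $b_1(Y^1)=m+|Y|$. Free groups of finite rank are Hopfian, so a $\pi_1$-surjection between two such carriers is a $\pi_1$-isomorphism.

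For a complex $P$ whose components have free fundamental groups, put
$$x(P)=\sum_i\big(2\operatorname{rk}\pi_1P_i-1\big),$$
summed over the components that are not simply connected. The components of a subgraph of a graph of rank $m$ define a free factor system, with $0\le x<2m$. If each factor of one system is conjugate into a factor of another, then by Kurosh's theorem the first has the smaller value of $x$, unless the two systems coincide.

Among the subgraphs $T$ of face-free carriers that satisfy
$$e(T)\le x(T)\,\ell^{0.4},$$
choose one with $x(T)$ maximal, then with fewest edges, then with fewest vertices. It has no tree components. It is folded, because a fold would either shorten $T$ or lower the rank of $H$. Lemma 4.1 for rank $M$, together with Lemma 4.2, shows that $T$ is slow. We use this $T$ to define thin positions.

**Lemma 6.1.**

1. *A reduced $2\gamma$-good carrier containing $T$ is sparse.*
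2. *Let $Y$ be a reduced sparse carrier. Fold one pair of edges. Then, as long as two faces have sides with the same position on one edge, identify those faces. The result $Y'$ is a reduced sparse carrier.*

*Proof.* (1) Suppose that $U$ is a cycle of $Y^1/T$ of length at most $\ell^{0.4}$. By Lemma 5.3(2), $T\cup U$ lies in a face-free carrier. But $x(T\cup U)>x(T)$ and $e(T\cup U)\le(x(T)+1)\ell^{0.4}$. This contradicts the choice of $T$.

(2) Identifying two faces amounts to a sequence of folds followed by deleting a duplicate face. So $\pi_1Y\to\pi_1Y'$ is onto, $b_1$ of the graph does not increase, and $Y'$ is a reduced carrier.

The first fold merges at most two classes of positions. The identifications of faces merge none, since they only join edges that carry the same position. By Lemma 5.2, $Y'$ is therefore $2\gamma$-good.

Let $T'$ be the image of $T$. By Lemma 5.3(2), $Y$ and $Y'$ collapse to graphs containing $T$ and $T'$. Hence $\pi_1Y\cong\pi_1Y'$, and each factor of the system of $T$ is conjugate into a factor of the system of $T'$. By maximality of $x(T)$ the two systems coincide, so $T\to T'$ is a homotopy equivalence. By minimality of $e(T)$ it is an isomorphism. Now apply (1). ∎

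### 6.2 A quasiconvex part of the subgroup

A *nucleus* is a folded, reduced, $2\gamma$-good complex $P\supseteq T$ that has no simply connected component and can be completed to a carrier by adding vertices and edges. For example, $T$ is a nucleus, and $\Phi(T)=e(T)$. Among the nuclei with
$$\Phi(P)\le e(T)+x(P)\,\gamma^{-5}\ell,\tag{6.1}$$
choose one with $x(P)$ maximal, then with $\Phi(P)$ minimal, then with fewest vertices. By Lemma 5.3(1), $|P|\le\gamma^{-7}$.

An *extension* $Z$ of $P$ is obtained as follows. Choose a component of $P$. Attach to it finitely many trees and then at most $K/2$ new faces, each at a single vertex. Then apply the operation of Lemma 6.1(2) to this component until it is folded.

The attachments preserve sparseness of a carrier completing $P$. So Lemma 6.1 shows that $Z$ is again a nucleus. The map $P\to Z$ is a $\pi_1$-isomorphism on each component: it is onto, and it is injective because the map between the carriers is.

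**Lemma 6.2.** *The nucleus $P$ embeds as a tight subcomplex in each of its extensions $Z$.*

*Proof.* Let $\bar P$ be its image. By Lemma 5.3(3), $\Phi(\bar P)\le\Phi(P)$. Choose $P'$ minimizing $\Phi$ subject to $\bar P\subseteq P'\subseteq Z$. By Lemma 5.3(1), we may assume that each of its components meets $\bar P$.

By Lemma 5.4(2), the inclusion $P'\subseteq Z$ is $\pi_1$-injective. It is $\pi_1$-surjective because $P'\supseteq\bar P$. So $P'$ is a nucleus with $x(P')=x(P)$, and the choice of $P$ gives $\Phi(P')\ge\Phi(P)\ge\Phi(\bar P)$.

We could therefore have taken $P'=\bar P$. Thus $\bar P$ is a tight nucleus with the same values of $x$ and $\Phi$ as $P$. It must then have as many vertices as $P$. Since $P$ is folded and reduced, $P\to\bar P$ is an isomorphism. ∎

**Proposition 6.3.** *Let $P_0$ be a component of $P$, and let $Q$ be the image in $\mathcal X$ of the $1$-skeleton of its universal cover $\widetilde P_0$.*

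1. *This $1$-skeleton is embedded in $\mathcal X$ with bi-Lipschitz constant $O(1/\gamma)$, and $Q$ is $O(\gamma^{-3}\ell)$-quasiconvex. In particular, $\pi_1P_0$ embeds in $G$.*
2. *Suppose $1\ne h\in\pi_1P_0$, and a vertex $y$ satisfies $\operatorname{dist}(y,hy)\le10\delta$ and $\operatorname{dist}(y,Q)\le\gamma^{-6}\ell$. Then $\operatorname{dist}(y,Q)=O(\ell/\gamma)$.*

*Proof.* We start with an observation. Let $p$ be a path in $P_0$ and $w$ a word, both of length $O(\gamma^{-7}\ell)$, with $pw=1$ in $G$. By Theorem 3.1, $pw$ is freely equal to a product of $O(\gamma^{-7})$ conjugates of relators and their inverses. At the initial vertex of $p$, attach paths reading the conjugators with the corresponding faces at their ends, and also a path reading $w^{-1}$. In the resulting extension $Z$, the word $pw$ labels a null-homotopic closed path. By Lemma 6.2, $P$ is tight in $Z$.

(1) Put $\kappa=2/\gamma$. Let $p$ be a geodesic in $\widetilde P_0$ of length at most $\kappa^3\ell$, and let $w$ be a shortest word with $pw=1$ in $G$. Take $Z$ as above. Consider diagrams $D\to Z$ with boundary $p'w$, where $p'$ is homotopic to $p$ in $P_0$ relative to its endpoints. Choose one with least area, and then with $p'$ shortest.

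No face mapping into $P$ has an edge on $p'$, since we could push $p'$ across it. No edge of $D$ is traversed twice by $p'$, since the loop between the two traversals would be null-homotopic in $P_0$ and could be removed. So each edge of $p'$ lies on $w$ or on a face mapping outside $P$. By Lemma 5.4(2),
$$|p|\le|p'|\le|w|+|w|/\gamma\le\kappa|w|.$$
Now apply Lemma 3.2(2).

(2) Let $a$ be a shortest word leading from $Q$ to $y$, and $u$ a shortest word leading from $y$ to $hy$. By (1), there is a closed path of length $O(\gamma^{-7}\ell)$ in $P_0$, based at the start of $a$, that represents $h$. In a suitable extension $Z$ it is homotopic to a path reading $aua^{-1}$. Since $Z$ is folded, $u$ labels an essential closed path at the end of $a$.

Collapse faces outside $P$ through free edges outside $P\cup u$ for as long as possible. By Lemma 5.4(1), the set $S$ of remaining faces outside $P$ satisfies $\gamma\ell|S|/2\le|u|$.

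Let $U$ be the component of $u\cup S$ containing $u$. If $U$ missed $P_0$, then $\pi_1U$ and $\pi_1P_0$ would lie in different factors of a free splitting of the fundamental group of this component of $Z$. That is impossible, since $\pi_1P_0$ is the whole group and $u$ is essential. Hence $u$ lies within $|u|+\ell|S|=O(\ell/\gamma)$ of $P_0$. The preimage of $P_0$ in the universal cover of this component is connected, so the same bound holds for $\operatorname{dist}(y,Q)$. ∎

### 6.3 The long arcs

Complete $P$ to a carrier $Y$ using as few edges as possible. Then $\pi_1Y$ is free. We show that it embeds quasi-isometrically in $G$.

There are no leaves outside $P$, so the edges outside $P$ form at most $3m$ arcs. Choose $b=\gamma^{-4}(100m)^i$, with $0\le i\le3m$, such that no arc has length in $(b\ell,100mb\ell]$. This divides the arcs into *short* and *long* ones. We have $3mb\le\gamma^{-4}M^{4M}\le\gamma^{-5}$.

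Let $P^+$ be the union of $P$, the short arcs, and the endpoints of all arcs. Suppose that $x(P^+)>x(P)$. Discard the tree components of $P^+$, and fold the others using Lemma 6.1. We obtain a nucleus with a larger value of $x$. By Lemma 5.3(3) its value of $\Phi$ is at most $\Phi(P)+3mb\ell$, so it satisfies (6.1). This contradicts the choice of $P$.

Therefore each component of $P^+$ is a tree, or a component of $P$ with trees attached. If there are no long arcs, Proposition 6.3 finishes the proof. In general, the image $Q^+$ in $\mathcal X$ of a lift of a component of $P^+$ is $4mb\ell$-quasiconvex.

We use the minimality of $Y$ through the following move. Suppose a path in $Y$ crosses a segment of a long arc exactly once. We may delete the segment and join the ends of the path by any word with the same value in $G$. The result is again a carrier completing $P$. It follows that long arcs are geodesics in $\mathcal X$. It also follows that if a lifted long arc leaves $Q^+$ at $v$, then $\operatorname{dist}(y,Q^+)=\operatorname{dist}(y,v)$ for every vertex $y$ on the arc.

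Divide each long arc into two halves at a middle vertex, and base $\pi_1Y$ at one such vertex. A nontrivial element is represented by a concatenation of *pieces*, with no backtracking at the middle vertices. Each piece consists of a half-arc, a path in $P^+$, and a half-arc. If the two half-arcs are the same, the path between them is an essential loop.

Lift a piece to $\mathcal X$. Denote its half-arcs by $[x,v]$ and $[v',x']$, with $v,v'\in Q^+$. Put $\tau=\lceil10mb\ell\rceil$, and let $y\in[x,v]$ be at distance $\tau$ from $v$.

**Claim 6.4.** *The point $y$ is within $2\delta$ of $[x,x']$.*

*Proof.* It is within $2\delta$ of one of $[v,v']$, $[v',x']$ and $[x,x']$. The first is excluded because $\operatorname{dist}(y,Q^+)=\tau$. Suppose that $y$ is within $2\delta+1$ of a vertex $y'\in[v',x']$. Comparing distances to $Q^+$ gives $|\operatorname{dist}(y',v')-\tau|\le2\delta+1$.

If the two half-arcs are different in $Y$, replace the segment $[v',y']$ by a geodesic from $y$ to $y'$. This shortens $Y$, a contradiction.

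If they are the same, then $[v',x']=h[v,x]$ for a nontrivial element $h$ of the group of a component of $P$. Then $\operatorname{dist}(y,hy)\le4\delta+2$, and $\tau\le\operatorname{dist}(y,Q)\le\tau+3mb\ell\le\gamma^{-6}\ell$. Since $\tau\ge\gamma^{-4}\ell$, this contradicts Proposition 6.3(2). ∎

The claim applies equally at the other end of the piece. Let $x_0,\dots,x_n$ be the successive middle vertices of a lifted concatenation. For $0<i<n$, let $y_-$ and $y_+$ be the two points given by the claim on the long arc through $x_i$. Then
$$(y_-|y_+)_{x_i}=0,\qquad(y_\pm|x_{i\pm1})_{x_i}\ge\tau .$$
Hence $(x_{i-1}|x_{i+1})_{x_i}\le2\delta$. Consecutive $x_i$ are at least $\tau$ apart, so Lemma 3.2(1) gives
$$\operatorname{dist}(x_0,x_n)\ge\tfrac12\sum_i\operatorname{dist}(x_i,x_{i+1})>0 .$$
So $\pi_1Y\to G$ is injective, and $H$ is free. By Proposition 6.3(1), each piece can be chosen with length at most a constant, depending on $Y$, times the distance between its ends. So $H$ is undistorted, and hence quasiconvex. ∎

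## 7 Completing the Proof of Theorem 1.2

Here $d\in(0,\frac12)$ is arbitrary. Take $\Delta_0$, $o$ and $\varepsilon$ from Proposition 4.3, and define $\alpha$ by $q^\alpha=\theta-\varepsilon/4$. Then $\alpha>\frac12$, and $(1-d-\alpha)\ell\ge c\log^{1.2}\ell$ for a constant $c>0$.

### 7.1 Catching a relator

Call a cyclically reduced word $r$ of length $\ell$ *special* if it labels a closed path $\omega$ in a connected folded graph $\Delta$ such that:

- **(S1)** $\Delta$ has rank $O(m_\ell)$, and at most $\ell^2q^{\alpha n}$ reduced paths of each length $n$;
- **(S2)** $\omega$ is trivial in $H_1(\Delta;\mathbb Z/3)$;
- **(S3)** every subword of the cyclic words $r^{\pm1}$ of length at least $\ell/100$ occurs at only one place in them, and is read by only one path in $\Delta$.

**Proposition 7.1.** *There are at least $\ell\theta^\ell$ special words.*

*Proof.* Let $g=\lceil C_1m_\ell\rceil$ for a large constant $C_1$, and let $t=\lceil\log_\theta\ell\rceil$. Let $\Delta_1$ be $\Delta_0$ with a path $o,o_1,\dots,o_g$ attached, and fix a folded labelling of it. Form $\Delta$ by attaching at each $o_j$ a cycle reading a word $u_j$ of length $t$. There are $\asymp q^t$ choices of each $u_j$ that keep the graph folded.

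At $z=1/(\theta-\varepsilon/2)$ each new cycle has weight $O(1/\ell)$, whereas $\|\Gamma^{\Delta_1}(z)\|=O(1/\varepsilon)=o(\ell)$. So $\mathsf N(z)$ stays positive definite, and $\rho(\Delta)<\theta-\varepsilon/2$. Lemma 3.3 now gives (S1).

For all but a fraction $o(1)$ of the choices, no subword of the $u_j^{\pm1}$ of length $\lfloor t/3\rfloor$ occurs twice in them or can be read in $\Delta_1$. Indeed, the exceptional fraction is at most $(\log\ell)^{O(1)}\big(q^{-t/6}+(\theta/q)^{t/3}\big)$. We keep only these choices. A path reading $u_j$ has at most three parts, each in $\Delta_1$ or in a new cycle. By looking at the longest part, we see that $u_j$ is read only along its own cycle.

Let $U_j$ be the path that goes from $o$ to $o_j$, around $u_j$, and back to $o$. We use closed paths
$$\omega=U_1w_1\cdots U_gw_g\;U_1^{-1}w_{g+1}\cdots U_g^{-1}w_{2g},$$
where the *blocks* $w_j$ are nontrivial reduced closed paths at $o$ in $\Delta_0$, of length at most $\ell/1000$. Such a path is cyclically reduced, and its label determines all the $u_j$ and $w_j$.

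A subpath of length at least $\ell/100$ contains two consecutive paths $U_j^{\pm1}$. No such consecutive pair occurs twice in $\omega^{\pm1}$. As the $u_j$ have unique readings and $\Delta$ is folded, (S3) follows.

It remains to choose the blocks so that $|\omega|=\ell$ and (S2) holds. Put $\ell_0=C_2m_\ell\log\ell$, where $C_2$ is a large constant independent of $C_1$.

*The first $2g-2003$ blocks* are arbitrary, of length at most $C_3/\varepsilon$. By Lemma 3.3 at $\theta-\varepsilon/2$, closed paths longer than this contribute $O(e^{-C_3/2\theta}/\varepsilon)$ to $\Gamma_{oo}(1/\theta)$. So for a large constant $C_3$, Proposition 4.3(3) gives $\sum_w\theta^{-|w|}\ge c/\varepsilon$ for each of these blocks. Their total length is $o(\ell)$.

*The next $2000$ blocks* fill all but $\ell_0+O(\log\ell)$ of the remaining length. For the appropriate $n\le\ell/2000$, take a reduced path of length $n$ in $\Delta_0$, join its ends to $o$ by fixed shortest paths, and reduce. This gives at least $\rho(\Delta_0)^n/\ell$ choices for each block, all of length $n+O(\log\ell)$.

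*The next block* cancels the class in $H_1(\Delta_0;\mathbb Z/3)$ of the blocks chosen so far. Since $\pi_1\Delta_0$ has a basis of $O(m_\ell)$ loops of length $O(\log\ell)$, it can be taken of length at most $\ell_0/2$.

*The last two blocks* go to a loop edge of $\Delta_0$, wind around it $n_1$ and $-n_2$ times respectively, and return. Choose positive $n_1,n_2$ with $n_1-n_2\in\{0,3\}$ so that $|\omega|=\ell$. Then (S2) holds.

Each $U_j$ has length at most $t+2g$. So the number of words obtained is at least
$$\theta^\ell\,(cq^t)^g\,(c/\varepsilon)^{2g-2003}\,\theta^{-2g(t+2g)-\ell_0}\,e^{-O(\varepsilon\ell)}\,\ell^{-O(1)}.$$
Here $q^t\ge\ell$, $\varepsilon\theta^t=O(\log^{1.5}\ell)$ and $g=o(\log\ell)$. The expression is therefore at least $\theta^\ell\ell^{\,g-o(g)-O(C_2m_\ell)}$. This exceeds $\ell\theta^\ell$ when $C_1$ is large. ∎

Fix a set of $\lceil\ell\theta^\ell\rceil$ special words, and a pair $(\Delta,\omega)$ for each. A.a.s. one of them is a relator. Condition on the index and value of the first such relator, and denote it by $r$. The other relators remain independent, and each takes any given value with probability at most $2q^{-\ell}$.

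### 7.2 Embedding the one-relator group

In a diagram $D$, let $n_0$ be the number of faces of type $r$, and $n_1$ the number of other faces. Let $e_{01}$ be the number of edges between a face of type $r$ and a face of another type.

**Lemma 7.2.** *A.a.s. the following holds. Let $D$ be a reduced diagram with at most $\ell^4$ faces. Suppose its boundary consists of a reduced word $w$ and at most two reduced words that can be read in $\Delta$. Then*
$$(1-d-\alpha)\ell\,n_1+\tfrac12e_{01}\le|w|+O(|D|\log\ell).$$

*Proof.* We describe a sequence of at most $\ell^4$ words of length $\ell$ by cutting each word into segments of three kinds:

- an arbitrary reduced word of length $n$, at cost $n$;
- the label of a reduced path of length $n$ in $\Delta$, at cost $\alpha n$;
- a segment copied by a band from earlier positions, at cost $0$.

The positions of $r$ count as earlier than all others. Each segment has an additional cost $C_4\log\ell$.

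By (S1), if the constant $C_4$ is large, the sum of $q^{-\text{cost}}$ over all descriptions of one segment is at most $\frac12$. So at most $q^y$ sequences of $j$ words have a description of cost at most $y$. The probability that some sequence of $j$ distinct relators other than $r$ costs at most $j((1-d)\ell-\log\ell)$ is thus at most $(2q^{-\log\ell})^j$. A.a.s. this happens for no $j$.

Order the relators other than $r$ that occur in $D$ by their multiplicities $\nu_1\ge\nu_2\ge\cdots$. Each face gives a description of its relator:

- sides along the two readable boundary words are of the second kind;
- interior sides opposite an earlier position are of the third kind;
- all other sides are of the first kind.

Opposite sides never have the same position, since $D$ is reduced. Euler's formula shows that $O(|D|)$ segments suffice for all faces together. Each interior edge between two of the $n_1$ faces costs $1\le2\alpha$, and edges shared with faces of type $r$ cost nothing. So the total cost of the $n_1$ faces is at most
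$$\alpha(\ell n_1-e_{01})+|w|+O(|D|\log\ell).$$

Let $c_i$ be the least cost of a face reading the $i$-th relator in our order. Then $c_1+\dots+c_j\ge j((1-d)\ell-\log\ell)$ for every $j$. By Abel summation, the total cost is at least $\sum\nu_ic_i\ge n_1((1-d)\ell-\log\ell)$. Compare the two bounds. ∎

Let $Y$ be $\Delta$ with one face attached along $\omega$.

**Proposition 7.3.** *A.a.s. the map $\pi_1Y\to G$ is injective and has quasiconvex image.*

*Proof.* Let $p$ be a geodesic in $\widetilde Y$ of length at most $8\ell^4$, and let $w$ be a shortest word with $pw=1$ in $G$. Consider diagrams $D$ over $G$ with boundary $p'w$, where $p'$ is a reduced path homotopic to $p$ in $Y$. Choose one of least area. It is reduced, and it has $O(\ell^3)$ faces by Theorem 3.1.

A *contact* is a maximal path along which a face of type $r$ runs together with $p'$ or with a face of type $r$. Every contact is shorter than $\ell/100$. Otherwise, by (S3), either two faces would cancel, or $p'$ would follow $\omega$ there and could be pushed across the face.

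Draw a graph on the sphere with one vertex inside each face of type $r$, one vertex outside $D$ for $p'$, and one edge across each contact. Add an isolated vertex outside $D$ next to $w$, or next to the ends of $p'$ if $w$ is empty.

Suppose that a complementary region of this graph is a disc with one or two sides. It cuts out a subdiagram with no face of type $r$, bounded by at most two subwords of $p'$ or of $r^{\pm1}$. These can be read in $\Delta$, so Lemma 7.2 shows that the subdiagram has no faces. With one side, this contradicts the fact that $r$ is cyclically reduced. With two sides, the two boundary paths coincide, which contradicts the maximality of the contacts.

By Euler's formula there are therefore at most $3(n_0+2)$ contacts, and none if $n_0=0$. They account for at most $18n_0\ell/100$ sides of faces of type $r$. Hence
$$e_{01}\ge\tfrac45\ell n_0-|w|.$$
Lemma 7.2 now gives
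$$c\,n_1\log^{1.2}\ell+\tfrac25\ell n_0\le\tfrac32|w|+O\big((n_0+n_1)\log\ell\big),$$
and so $|D|\le|w|$.

The same argument shows that a subdiagram bounded by a subpath of $p'$ alone has no faces. Since $p'$ is reduced, it therefore traverses no edge of $D$ twice. Thus
$$|p|\le|p'|\le\ell|D|+|w|\le2\ell|w|.$$
Apply Lemma 3.2(2) with $\kappa=2\ell$. ∎

*Proof of Theorem 1.2.* The subgroup $H=\pi_1Y=\pi_1\Delta/\langle\langle\omega\rangle\rangle$ is a quasiconvex one-relator subgroup of rank $O(m_\ell)$.

By (S2), $\dim H_1(H;\mathbb Z/3)=\operatorname{rk}\pi_1\Delta$. If $H$ were free, it would be a proper quotient of $\pi_1\Delta$ that is free of the same rank. This contradicts the Hopf property.

Finally, $\dim H_2(H;\mathbb Q)\le1$ because $H$ has one relator. By asphericity, $\dim H_2(G;\mathbb Q)\ge\lfloor q^{d\ell}\rfloor-k$. The rational homology of a finite-index subgroup surjects onto that of $G$, so $H$ has infinite index. ∎

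## 8 Open Questions

- For almost every $d$, does the least rank of a non-free subgroup of infinite index, divided by $m_\ell$, converge? A first step would be to find the exact exponent in Theorem 1.3.
- Theorem 1.1 uses the density only through the gap in Lemma 4.1, and the proof gives no explicit value of $d$ with this gap. Does the theorem hold for rational $d$? What happens when $\theta$ is exceptionally well approximated from below by growth rates?
- What is the corresponding least rank for a random one-relator group? There Lemma 4.2 is not available, and graphs that are close to finite coverings of the bouquet must be taken into account.
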